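\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hC}{\hat{\mathbf C}}
\newcommand{\La}{\Lambda}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{Spurious subpopulations in eigenanalysis of genotype data\\ with a neutral site frequency spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many subpopulations principal component analysis of normalized genotypes reports among $M$ individuals from a single population whose $N$ markers follow the neutral site frequency spectrum. For $M^{1+\varepsilon}\le N\le M^{3-\varepsilon}$, the Tracy--Widom cutoff reports $(\pi^5/324+o(1))M/\log^3M$. Polynomially many of the eigenvalues responsible are separated from the bulk: on the scale where the bulk ends at $2$, the largest tends to $\pi/\sqrt3+\sqrt3/\pi$. Separation persists when singletons are discarded, and ends when doubletons are discarded too. We also find the sharp allele count filter when $N/M$ grows arbitrarily slowly.
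\end{abstract}

\section{Introduction}

The number of subpopulations in a sample is often estimated by counting large eigenvalues. Following Patterson, Price and Reich \cite{PPR}, each marker is centered and scaled using its sample allele frequency, and the eigenvalues are compared with a Tracy--Widom cutoff.

Bryc, Bryc and Silverstein \cite{BBS}, whose paper prompted this one, proved that $K$ well-differentiated subpopulations give $K$ large eigenvalues of the \emph{unprocessed} matrix. They describe a population by its site frequency spectrum, and their theorem needs no lower bound on allele frequencies. For the normalized matrix they conjecture that the Tracy--Widom count is correct, but there they assume frequencies bounded away from $0$ and $1$. This excludes the basic spectrum of population genetics, the neutral spectrum $1/x$. We ask how many subpopulations the normalized analysis finds in one neutral population.

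Rare variants are known to impair inference of population structure \cite{LB,MS}, but the mathematical results we know of do not answer this question. Feldman and Rosset \cite{FR} obtain limiting spectra for a Wright--Fisher model with rare mutations, without normalization by sample frequencies. Li et al.\ \cite{Li} locate the outliers of sample correlation matrices, which arise from collisions of finitely many large entries. They treat i.i.d.\ entries of finite variance and proportional dimensions. Outliers caused by large degrees are understood for critical Erd\H{o}s--R\'enyi graphs \cite{ADK,TY} and their bipartite analogues \cite{DWWZ}. Two further effects that we meet have precedents: self-normalization of heavy tails inflates the fourth spectral moment \cite{HY}, and a fourth cumulant shifts the edge of a sparse matrix \cite{LS}.

In neutral data the markers have every degree of sparsity at once, and almost all of them are dense enough to be harmless. We show that this spectrum is exactly critical. The rare markers are too few to change the limiting bulk, yet they create outliers at a finite distance from it. We count both these outliers and the much more numerous eigenvalues that exceed the Tracy--Widom cutoff.

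\section{Methods}

We consider $M$ unrelated diploid individuals from one population in Hardy--Weinberg equilibrium, typed at $N$ independent polymorphic markers. We condition on the minor allele counts $k_j\in\{1,\dots,M\}$. The $k_j$ copies of allele $j$ then occupy a uniformly random subset of the $2M$ chromosomes, independently over $j$.

Let $c_j\in\{0,1,2\}^M$ be the vector of genotypes and let $\hat p_j=k_j/(2M)$. The normalized matrix $\hC$ has entries $(c_{ij}-2\hat p_j)/\sqrt{2\hat p_j(1-\hat p_j)}$. Put
\[
P=I-\tfrac1M\one\one',\quad s_j=k_j\Bigl(1-\frac{k_j}{2M}\Bigr),\quad a_j=\frac{c_j}{\sqrt{s_j}},\quad u_j=Pa_j,\quad \beta=\frac2{2M-1}.
\]
Then $\hC\hC'/M=\sum_ju_ju_j'$ has mean $\gamma P$, where $\gamma=N\beta\sim N/M$. \emph{Throughout, $M\to\infty$ and $\gamma\to\infty$.} We study the eigenvalues $\La_1\ge\La_2\ge\cdots$ of
\begin{equation}\label{X}
X=\frac{\hC\hC'/M-\gamma P}{\sqrt\gamma}=\sum_jZ_j,\qquad Z_j=\frac{u_ju_j'-\beta P}{\sqrt\gamma}.
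\end{equation}

\subsection{The neutral spectrum}
Call a marker \emph{rare} if $k_j\le L=(\log M)^{100}$, and \emph{common} otherwise. The exponent is only a convenience for the proofs. Let $\rho$ be the proportion of rare markers, and $N_k$ the number of markers with count $k$. We say that the counts are \emph{neutral with filter} $\kappa\le L$ if $N_k=0$ for $k<\kappa$ and
\begin{equation}\label{neutral}
N_k=(1+o(1))\frac N{k\log M}\qquad\text{uniformly for }\kappa\le k\le L.
\end{equation}
In the standard neutral model a derived allele has count $k<2M$ with probability proportional to $1/k$ \cite{Fu}. If $N$ markers are drawn from this law, conditioned on minor count at least $\kappa$, then Chernoff's bound gives \eqref{neutral} with probability tending to one. Thus $\kappa=1$ keeps all markers, $\kappa=2$ discards singletons, and $\kappa=3$ also discards doubletons.

\subsection{Two ways of counting}
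The Tracy--Widom estimate $\hat K$ of \cite[Section 4.4]{BBS} is one plus the number of eigenvalues of $\hC\hC'$ above
\begin{equation}\label{TW}
(\sqrt M+\sqrt N)^2+f_\alpha(\sqrt M+\sqrt N)(M^{-1/2}+N^{-1/2})^{1/3},
\end{equation}
where $f_\alpha$ is a fixed Tracy--Widom percentile. A more cautious rule counts only eigenvalues separated from the bulk, which for $X$ is $[-2,2]$. Define $\Theta(x)=2$ for $x\le1$ and $\Theta(x)=x+1/x$ for $1<x\le\infty$, and put
\[
\mathcal N(x)=\#\{i:\La_i>\Theta(x)\},\qquad x>1.
\]
For neutral counts, $\mathcal N$ is governed by $\kappa$ and the parameter $w$, where
\[
w=\frac{\log M}{\sqrt\gamma},\qquad\text{and we write}\quad V_\kappa=\sum_{k\ge\kappa}\frac1{k^2}.
\]

\section{Results and Discussion}

\subsection{Singletons and doubletons}
Table \ref{tab} evaluates the limits proved in Section \ref{theory}. Their source is the diagonal of $X$. Each individual carries about $\gamma/\log M$ variants of each small count $k$, and normalization gives each of them weight $1/k$. So $X_{ii}$ has variance about $V_\kappa/\log M$. When $w\to0$, the largest diagonal entry lies $\sqrt{2\log M}$ standard deviations above zero. The logarithms cancel, leaving $\sqrt{2V_\kappa}$. A diagonal entry $x>1$ creates an eigenvalue near $x+1/x$, and $2V_\kappa>1$ only for $\kappa=1,2$.

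\begin{table}[h]\centering
\begin{tabular}{cccc}
$\kappa$&$\lim\hat K\log^3M/M$&$\lim\La_1$&$\lim\log\mathcal N(x)/\log M$, as $x\downarrow1$\\\hline
1&$\pi^5/324\approx0.945$&$\pi/\sqrt3+\sqrt3/\pi\approx2.365$&$1-3/\pi^2\approx0.696$\\
2&$0.057$&$2.016$&$0.225$\\
3&$0.013$&$2$&no separated eigenvalues
\end{tabular}
\caption{One neutral population with $M^{1+\varepsilon}\le N\le M^{3-\varepsilon}$.}\label{tab}
\end{table}

\subsection{Practical comments}
No fixed filter makes $\hat K$ consistent. To remove separated eigenvalues, $\kappa=3$ suffices when $N\gg M\log^2M$. When $M\ll N\ll M\log^2M$, the threshold is $\kappa\sim w/\log w$. Deleting the diagonal of $X$ also removes them, under the hypotheses of Theorem \ref{T2}.

The small parameter in these results is $1/\log M$, so the constants should not be read as finite-sample predictions. We do not treat linkage disequilibrium, or the conjecture of \cite{BBS} under its own hypotheses.

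\section{Theory}\label{theory}

Limits of random variables are in probability, and ``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{T1}
Let the counts be neutral with a fixed filter $\kappa$, and let $M^{1+\varepsilon}\le N\le M^{3-\varepsilon}$ for some $\varepsilon>0$. Then
\[
\frac{\log^3M}{M}\,\hat K\to\frac{2V_\kappa^3}{3\pi}.
\]
\end{theorem}

The next result does not assume neutrality. Let $n(x)=\#\{i:X_{ii}>x\}$.

\begin{theorem}\label{T2}
Suppose that $\rho\to0$ and $\max_iX_{ii}/\sqrt\gamma\to0$. For fixed $x>1$ and $0<\delta<\min(1,x-1)$, w.h.p.
\[
(1-\delta)\,n(x+\delta)\le\mathcal N(x)\le n(x-\delta).
\]
Moreover, $\La_1\ge2-o_P(1)$ and $\lmax(X-\diag X)\to2$.
\end{theorem}

\begin{theorem}\label{T3}
Let the counts be neutral with filter $\kappa$, and let $\phi(t)=e^t-1-t$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\kappa$ is fixed and $w\to w_0\in[0,\infty)$. Put
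\[
J(x)=\sup_{\lambda\in\mathbb R}\Bigl\{\lambda x-w_0^{-2}\sum_{k\ge\kappa}\phi(w_0\lambda/k)\Bigr\},
\]
read as $x^2/(2V_\kappa)$ if $w_0=0$, and let $x_*>0$ solve $J(x_*)=1$.
\item[(ii)] $w\to\infty$ and $\kappa\log w/w\to b\in[0,\infty]$. Put $J(x)=bx$ and $x_*=1/b$.
\end{enumerate}
Then $\La_1\to\Theta(x_*)$. If $1<x<x_*<\infty$, then $\mathcal N(x)=M^{1-J(x)+o_P(1)}$.
\end{theorem}

\subsection{Preliminary estimates}
We write $C$ for constants, $\preceq$ for the semidefinite order, and $\|\cdot\|_F$ for the Frobenius norm. Split the sum \eqref{X} as $X=R+Y$, with the rare markers in $R$ and the common ones in $Y$. Put $\tau=1-\rho$.

We use the following consequence of the sharp matrix concentration theorem of Brailovskaya and van Handel \cite[Section 2.3]{BvH} and Lehner's formula \cite[Eq.\ (1.6)]{BCSvH}. Let $T=T_0+\sum_jT_j$ be a real symmetric $d\times d$ matrix, with $T_0$ deterministic and the $T_j$ independent, centered, symmetric and of norm at most $r$. Put
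\[
\mathcal S(W)=\sum_j\E T_jWT_j,\qquad\sigma^2=\|\mathcal S(I)\|,\qquad v^2=\sup_{\|B\|_F=1}\Var\Tr(BT).
\]
For any $W\succ0$, with probability at least $1-2/d$,
\begin{multline}\label{sharp}
\lmax(T)\le\lmax\bigl(T_0+W^{-1}+\mathcal S(W)\bigr)\\
+C\bigl\{(v\sigma)^{1/2}\log^{3/4}d+r^{1/3}\sigma^{2/3}\log^{2/3}d+r\log d\bigr\}.
\end{multline}

We also use standard facts on free convolution \cite{Pastur,Biane}. Let $g_\nu(z)=\int(z-t)^{-1}d\nu(t)$, let $\mathrm{sc}_\tau$ be the semicircle law of variance $\tau$, and let $\mu=\nu\boxplus\mathrm{sc}_\tau$. For $\im z>0$, $g_\mu(z)$ is the unique solution of $g=g_\nu(z-\tau g)$ with $\im g<0$. The density of $\mu$ is at most $1/(\pi\sqrt\tau)$. Put $F(\omega)=\omega+\tau g_\nu(\omega)$. If $\im\omega>0$ and $F(\omega)$ is real, the density at $F(\omega)$ is $\im\omega/(\pi\tau)$. If $F'(\omega_*)=0$ at a real point to the right of the support of $\nu$, then $F(\omega_*)$ is the right edge of $\mu$.

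\begin{lemma}\label{one}
For a marker with count $k$ we have $\|u\|^2\le\|a\|^2\le4$ and $\E uu'=\beta P$. For any matrix $B$,
\begin{equation}\label{var}
\Var(u'Bu)\le C\|B\|_F^2/(kM).
\end{equation}
If $B$ is diagonal, then $\Pr(|u'Bu-\E u'Bu|>t\|B\|)\le2e^{-kt^2/C}$.
\end{lemma}
\begin{proof}
We have $\|c\|^2\le2k$ and $s\ge k/2$. Let $x\in\mathbb R^{2M}$ be the centered indicator of the occupied chromosomes, divided by $\sqrt s$. It is an exchangeable unit vector, so $\E xx'$ is $(2M-1)^{-1}$ times the centering projection. Adding its coordinates in pairs gives $u$, whence $\E uu'=\beta P$.

For \eqref{var} we may take $B$ real. Write $u'Bu=f(x)=x'\tilde Bx$, with $\tilde B$ symmetric and $\|\tilde B\|_F\le2\|B\|_F$. If $x^{pq}$ is $x$ with two coordinates exchanged, then
\[
f(x^{pq})-f(x)=(x_q-x_p)(e_p-e_q)'\tilde B(x+x^{pq}).
\]
The second moment of this is at most $8s^{-1}\E[(\tilde Bx)_p^2+(\tilde Bx)_q^2]$. The Poincar\'e inequality for random transpositions \cite{DS},
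$\Var f\le(4M)^{-1}\sum_{p<q}\E(f(x^{pq})-f(x))^2$,
now gives \eqref{var}.

For diagonal $B$, moving one copy of the allele changes $u'Bu$ by at most $C\|B\|/k$. Reveal the $k$ copies in turn and apply Azuma's inequality.
\end{proof}

In the next lemma and in Section \ref{pf1}, matrices act on $\one^\perp$ and $\tr=\Tr/(M-1)$.

\begin{lemma}\label{free}
Let $\nu$ be the mean spectral distribution of $R$, and let $\mu=\nu\boxplus\mathrm{sc}_\tau$. For $0<\eta=\im z\le1$,
\[
\E\bigl|\tr(z-X)^{-1}-g_\mu(z)\bigr|\le C\eta^{-6}(L^{-1}+\gamma^{-1/2}).
\]
If $\rho\to0$, the spectral distributions of $X$ and $Y$ tend to $\mathrm{sc}_1$.
\end{lemma}
\begin{proof}
Let $G=(z-X)^{-1}$ and $G_j=(z-X+\gamma^{-1/2}u_ju_j')^{-1}$. The difference $G-G_j$ has rank one and norm at most $4\gamma^{-1/2}\eta^{-2}$. By the Efron--Stein inequality, $\Var\tr G\le C/(M\eta^4)$.

Put $g=\E\tr G$ and $T=(z-\tau g-R)^{-1}$, so that $\|T\|\le1/\eta$. For common $j$, the vector $u_j$ is independent of $(G_j,T)$. The expansion $G=G_j+\gamma^{-1/2}G_ju_ju_j'G_j+O(\gamma^{-1}\eta^{-3})$ gives
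\[
\gamma\,\E\Tr(Z_jGT)=\E\bigl[(u_j'G_ju_j)(u_j'G_jTu_j)\bigr]+O\bigl(\eta^{-4}(\gamma^{-1/2}+M^{-1})\bigr).
\]
By \eqref{var} and the bound on $\Var\tr G$, the expectation on the right is $g\,\E\tr(GT)+O(\eta^{-4}/L)$. Summing over common $j$,
\[
\E\tr(YGT)=\tau g\,\E\tr(GT)+e,\qquad|e|\le C\eta^{-4}(L^{-1}+\gamma^{-1/2}).
\]
Multiply $T^{-1}G=I+YG-\tau gG$ by $T$ and take expected traces. This yields
\begin{equation}\label{sub}
g=g_\nu(z-\tau g)+e.
\end{equation}
We finish as in \cite{HT}. If $|e|\le\eta/2$, uniqueness gives $g-e=g_\mu(z-\tau e)$, so $|g-g_\mu(z)|\le5|e|/\eta^2$. Otherwise this bound is trivial.

The same proof applies to $Y$, with $R$ replaced by $0$. Since $\nu$ has second moment at most $C\rho$, the last assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{pf1}
By \eqref{neutral},
\[
\rho\asymp\frac{\log\log M}{\log M},\qquad h:=\frac1N\sum_{j\text{ rare}}\frac1{k_j}\sim\frac{V_\kappa}{\log M}.
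\]
Call a quantity \emph{negligible} if it is smaller than every power of $1/\log M$. Both $1/\gamma$ and $L^4/M$ are negligible. On the scale of $X$, the cutoff \eqref{TW} is $2+O(\gamma^{-1/2}+M^{-2/3}+\sqrt\gamma/M)$, which differs negligibly from $2$. We show that the bulk extends to $2+(1+o(1))h^2$.

\emph{Moments of $\nu$.} Up to negligible errors, the first four moments are
\begin{equation}\label{mom}
m_1=0,\qquad m_2=\rho,\qquad m_3=0,\qquad m_4=2\rho^2+h^2.
\end{equation}
Indeed, with probability $1-O(L^2/M)$ no individual carries two copies of a given rare allele, and then $\|u_j\|^2=1+O(L/M)$. By exchangeability, $\E Z_j^2=N^{-1}(1+O(L^2/M))I$. Since $\|Z_j\|\le4\gamma^{-1/2}$, this gives $m_2$, $m_3$, and
\[
m_4=2m_2^2+\sum_{j\ne l\text{ rare}}\E\tr(Z_jZ_lZ_jZ_l)+O(1/\gamma).
\]
Expanding the product, $\gamma^2\,\E\Tr(Z_jZ_lZ_jZ_l)=\E(u_j'u_l)^4+O(M^{-2})$. Here
$u_j'u_l=(c_j'c_l-k_jk_l/M)/\sqrt{s_js_l}$.
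The integer $c_j'c_l$ has mean $k_jk_l/M$ and second factorial moment $O(L^4/M^2)$. Hence
\[
\E(u_j'u_l)^4=\frac1{Mk_jk_l}+O(L^4/M^2),
\]
and summing proves \eqref{mom}.

\emph{Truncation.} The Laplace transform form of the matrix Bernstein inequality \cite{Tropp} gives $\E\tr e^{tR}\le e^{t^2m_2}$ for $|t|\le\sqrt\gamma/4$. Put $\delta_M=(\log M)^{-0.45}$. Then $\nu(|t|>\delta_M)\le2e^{-\delta_M^2/(4m_2)}$, which is negligible, and the eighth moment of $\nu$ is bounded. Move the mass outside $[-\delta_M,\delta_M]$ to $0$, and redefine $\nu$ and $\mu$ accordingly. By Cauchy--Schwarz, \eqref{mom} is preserved. So is Lemma \ref{free}, because the change in $g_\nu$ can be absorbed into $e$ in \eqref{sub}.

\emph{The edge of $\mu$.} Let $F(\omega)=\omega+\tau g_\nu(\omega)$, and define $F_0$ in the same way from $\mathrm{sc}_\rho$. Both measures are supported in $[-\delta_M,\delta_M]$, and $\delta_M^5=o(h^2)$. By \eqref{mom}, uniformly on the disc $|\omega-1|\le1/2$,
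\[
F(\omega)=F_0(\omega)+h^2\omega^{-5}+o(h^2).
\]
Both functions converge there to $\omega+1/\omega$, so their minimizers on $[1/2,3/2]$ tend to $1$. The minimum of $F_0$ is exactly $2$, because $\mathrm{sc}_\rho\boxplus\mathrm{sc}_\tau=\mathrm{sc}_1$. Thus the right edge of $\mu$ is
\[
t_*=F(\omega_*)=2+h^2+o(h^2).
\]
Also $F''(\omega_*)\to2$, and $F'''$ is bounded near $1$. By Rouch\'e's theorem, uniformly for $0<t_*-t\le2h^2$, the equation $F(\omega)=t$ has a root $\omega_*+(\mathrm i+o(1))\sqrt{t_*-t}$. So the density of $\mu$ at $t$ is $(1+o(1))\sqrt{t_*-t}/\pi$. The mass of $\mu$ above the cutoff is therefore
\begin{equation}\label{mass}
(1+o(1))\frac{2h^3}{3\pi}.
\end{equation}

\emph{Counting.} Let $f$ take values in $[0,1]$, vanish outside $[-5,5]$, and have Lipschitz constant $\log^4M$. Convolution with the Poisson kernel of width $\eta=\log^{-12}M$ changes $f$ uniformly by $O(\log^{-4}M)$. The integral of the smoothed function against any probability measure $\mu'$ is $-\pi^{-1}\int f(t)\im g_{\mu'}(t+\mathrm i\eta)\,dt$. Lemma \ref{free} thus gives
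\[
\E\Bigl|\tr f(X)-\int f\,d\mu\Bigr|\le C\log^{-4}M.
\]
Since $\mu$ has bounded density, the proportion of eigenvalues in a given subinterval of $[-3,3]$ equals its $\mu$-measure up to $O_P(\log^{-4}M)$. Apply this to $[-3,3]$ itself, which supports $\mu$, and to the interval from the cutoff to $3$. As $\log^{-4}M=o(h^3)$, the theorem follows from \eqref{mass}.\qed

\subsection{Proof of Theorem \ref{T2}}
We show that the rare markers act as a diagonal perturbation of $Y$. Passing to subsequences, we may assume that $\gamma\ge\log^5M$ always, or that $\gamma<\log^5M$ always. With sums over rare markers, define
\[
D=\sum_j\diag(a_ja_j'),\quad H_j=a_ja_j'-\diag(a_ja_j'),\quad H=\sum_jH_j,\quad A=\frac{D-\E D}{\sqrt\gamma}.
\]
Then $R=PAP+\gamma^{-1/2}P(H-\E H)P$. Write $A_i=A_{ii}$ and $D_*=\max_iD_{ii}$. Since $\|a_j\|^2\le4$, we have $\E D_{ii}\le C\rho\gamma$, $\E A_i^2\le C\rho$, and
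\begin{equation}\label{H2}
\|H_j\|\le\|H_j\|_F\le4,\qquad\sum_jH_j^2\preceq8H+16D.
\end{equation}

The variable $\sqrt\gamma(X_{ii}-A_i)$ is the centered sum of the independent terms $u_{ij}^2$ for common $j$ and $-2c_{ij}k_j/(Ms_j)$ for rare $j$. Each term is bounded by $8/L$ and has absolute mean at most $C/M$. Bernstein's inequality gives, for arbitrary counts,
\begin{equation}\label{diag}
\max_i|X_{ii}-A_i|\to0.
\end{equation}
Under the hypotheses of the theorem, it follows that $D_*=o_P(\gamma)$. Omitting marker $j$ lowers $D_*$ by at most $a_{ij}^2\le4$, where $i$ attains the maximum. So $\Var D_*\le4\E D_*$ by Efron--Stein, and therefore $\E D_*=o(\gamma)$.

\begin{lemma}\label{rare}
Under the hypotheses of Theorem \ref{T2}, $\|X-A-Y\|\to0$.
\end{lemma}
\begin{proof}
We have $\|A-PAP\|\le2\|A\one\|/\sqrt M\to0$. It remains to show that $\|P(H-\E H)P\|=o_P(\sqrt\gamma)$.

Suppose that $\gamma\ge\log^5M$, and apply \eqref{sharp} to $\pm\gamma^{-1/2}P(H-\E H)P$. Here $r\le8\gamma^{-1/2}$. Since $\E H$ is a nonnegative multiple of $\one\one'-I$, we have $P(\E H)P\preceq0$, and \eqref{H2} gives $\sigma^2\le C\rho$. An entry of $H_j$ is nonzero with probability at most $L^2/M^2$, so Cauchy--Schwarz gives $v^2\le CL^2/M$. With $W=I/\delta$ the bound is $\delta+o(1)$, for every $\delta>0$.

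Now suppose that $\gamma<\log^5M$. We use a nonbacktracking argument, following ideas of \cite{BBK,MOP}. Let $\ell=\lceil\log M\rceil$, and let $\Gamma$ be the bipartite graph joining each rare marker to its carriers. Edge $ij$ has weight $a_{ij}\in[L^{-1/2},2]$.

\emph{Step 1: small subgraphs.} With probability at least $1-M^{-1/2}$,
\begin{equation}\label{sparse}
\text{each subgraph with $n\le5\ell$ vertices has at most $n(1+\ell^{-1/2})$ edges.}
\end{equation}
Indeed, $e$ given edges are all present with probability at most $(L/M)^e$. Take $e=\lfloor n(1+\ell^{-1/2})\rfloor+1$, so that $e\le2n\le2(e-n)\sqrt\ell$. The expected number of subgraphs with $n$ vertices and $e$ edges is at most
\[
(ML)^nn^{2e}(L/M)^e\le\bigl(M^{-1}(\log M)^{C\sqrt\ell}\bigr)^{e-n}\le M^{-3/4}.
\]

\emph{Step 2: nonbacktracking walks.} Fix genotypes satisfying \eqref{sparse}. Let $\chi_j$ be independent random signs, and let $B$ be the block matrix with blocks $B_{jl}=\chi_jH_j1_{\{j\ne l\}}$. An entry of $B^\ell$ is a signed sum over nonbacktracking walks $i_0j_1i_1\cdots j_\ell i_\ell$ in $\Gamma$, each weighted by the product of its edge weights. Hence $\E_\chi\|B^\ell\|_F^2$ is at most $N$ times the total weight of the pairs of such walks that share their endpoints and together visit each marker an even number of times.

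The union $\mathcal U$ of such a pair is connected. It has at most $5\ell$ vertices, at most $\ell$ markers, and at most two leaves. By \eqref{sparse}, only $O(\sqrt\ell)$ of its edges meet a vertex of degree at least three. Both edges at a marker of degree two are traversed at least twice. So, for any spanning tree $\mathcal T$ of $\mathcal U$, the weight of the pair is at most
\[
2^{4\ell}L^{O(\sqrt\ell)}\prod_{ij\in\mathcal T}a_{ij}^2\le C^\ell\prod_{ij\in\mathcal T}a_{ij}^2.
\]
The sum of the last product over all possible trees is at most $MC^\ell(1+D_*)^\ell$. To see this, choose the root $i_0$ and one of at most $C^\ell$ plane tree shapes, and sum over leaves in turn. A marker contributes at most $D_*$, and an individual at most $4$.

Given $\mathcal T$, there are at most $(5\ell)^{O(\sqrt\ell)}\le C^\ell$ choices of $\mathcal U$. To count walks in $\mathcal U$, put $q=\lfloor\sqrt\ell/4\rfloor$. Three walks of length at most $q$ with the same endpoints span fewer than $\sqrt\ell$ vertices, so by \eqref{sparse} their union has at most one cycle. In such a graph, at most two nonbacktracking walks of a given length join two given vertices. The same bound therefore holds in $\mathcal U$ for lengths up to $q$. Recording every $q$th vertex, we find at most $(10\ell)^{2\ell/q+2}\le C^\ell$ walks of length $2\ell$.

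Since $MN\le C^\ell$, we conclude that $\E_\chi\|B^\ell\|_F^2\le C^\ell(1+D_*)^\ell$. By Markov's inequality, with probability at least $1-1/M$ the spectral radius of $B$ is less than $y=C_1\sqrt{1+D_*}$, for a constant $C_1\ge64$.

\emph{Step 3: the norm.} On this event the symmetric matrix
\[
Q(t)=I-\sum_j\chi_jH_j(t+\chi_jH_j)^{-1}
\]
is nonsingular for real $|t|\ge y$. Indeed, if $Q(t)x=0$ with $x\ne0$, the vectors $x_j=\chi_jH_j(t+\chi_jH_j)^{-1}x$ sum to $x$ and satisfy $tx_j=\chi_jH_j(x-x_j)$. They would form an eigenvector of $B$ with eigenvalue $t$. As $Q(\pm\infty)=I$, we get $Q(\pm y)\succ0$.

Put $H^\chi=\sum_j\chi_jH_j$. The inequality $\lambda/(y+\lambda)\ge\lambda/y-2\lambda^2/y^2$ for $|\lambda|\le y/2$ gives $\pm H^\chi\preceq yI+(2/y)\sum_jH_j^2$. By \eqref{H2},
\[
\|PH^\chi P\|\le2y+\tfrac14\|PHP\|.
\]
The exceptional events have total probability at most $2M^{-1/2}$. On them we use $\|H^\chi\|\le4LD_*$, which holds because an individual carries at most $LD_*$ rare markers. Since $\E D_*^2\le C\gamma^2$, they contribute $o(1)$ to the expectation. Also $\|P(\E H)P\|\le2NL/M^2\to0$. By symmetrization,
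\[
\E\|PHP\|\le2\E\|PH^\chi P\|+o(1)\le4\E y+\tfrac12\E\|PHP\|+o(1).
\]
Thus $\E\|PHP\|\le C\sqrt{1+\E D_*}=o(\sqrt\gamma)$.
\end{proof}

The map $\Theta$ is the usual outlier map for deformed Wigner matrices; see \cite{BCSvH} for general versions. We need it for perturbations whose rank is not controlled.

\begin{lemma}\label{common}
Suppose that $\rho\to0$, and fix $x\ge1$. If $\Delta$ is deterministic and diagonal, $0\preceq\Delta\preceq xI$ and $\Tr\Delta=o(M)$, then $\lmax(\Delta+Y)\le\Theta(x)+o_P(1)$.
\end{lemma}
\begin{proof}
Fix $\theta>x$ and put $W=(\theta-\Delta)^{-1}$. This matrix is bounded, and $g:=\Tr W/M\to1/\theta$. It suffices to prove the bound $\theta+1/\theta+o_P(1)$.

Suppose that $\gamma\ge\log^5M$, and apply \eqref{sharp} to $\Delta+Y$. By Lemma \ref{one}, $r\le4\gamma^{-1/2}$, $\sigma^2\le4$ and $v^2\le C/L$, so the error term vanishes. The same lemma gives $u_j'Wu_j\le1/\theta+o(1)$ with probability at least $1-M^{-2}$, for each common $j$. Hence
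\[
\mathcal S(W)\preceq\gamma^{-1}\sum_{j\text{ common}}\E(u_j'Wu_j)u_ju_j'\preceq(1/\theta+o(1))I.
\]
Since $\Delta+W^{-1}=\theta I$, the bound follows.

Suppose that $\gamma<\log^5M$. Generate each common marker by giving the chromosomes independent uniform labels and choosing the $k_j$ smallest. Choosing instead the labels below $k_j/(2M)$ gives genotypes $\tilde c_j$ with total $\tilde k_j$. Let $U$ and $\tilde U$ have columns $u_j$ and $\tilde u_j=(\tilde c_j-k_j\one/M)/\sqrt{s_j}$. The entries of $\tilde U$ are independent and centered, have variance $1/M$, and are bounded by $CL^{-1/2}$.

W.h.p.\ $|\tilde k_j-k_j|\le k_j^{2/3}$ for all common $j$. Put $d_j=P\tilde u_j-u_j$ when this holds for $j$, and $d_j=0$ otherwise. Then $\|d_j\|^2\le4L^{-1/3}$, and exchangeability gives $\E d_jd_j'\preceq4L^{-1/3}I/(M-1)$. The matrix Chernoff bound \cite{Tropp} yields
\begin{equation}\label{couple}
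\|P\tilde U-U\|^2=O_P\bigl(L^{-1/3}(\gamma+\log M)\bigr)=o_P(1).
\end{equation}
Put $q=(1-g/\sqrt\gamma)^{-1}$ and $t=\theta\sqrt\gamma+q\tau N/M$. Apply \eqref{sharp} to
\[
T=\begin{pmatrix}\sqrt\gamma\Delta-tI&\tilde U\\\tilde U'&-I\end{pmatrix},\qquad\text{using}\quad\tilde W=\begin{pmatrix}W/\sqrt\gamma&0\\0&qI\end{pmatrix}.
\]
The diagonal blocks of $\mathcal S(\tilde W)$ are $(q\tau N/M)I$ and $(g/\sqrt\gamma)I$, and its other blocks vanish. So $T_0+\tilde W^{-1}+\mathcal S(\tilde W)=0$. Since $r\le CL^{-1/2}$, $\sigma^2\le C\gamma$ and $v^2\le C/M$, we get $T\preceq\gamma^{-2}I$ w.h.p. The Schur complement gives
\[
\sqrt\gamma\Delta+(1+\gamma^{-2})^{-1}\tilde U\tilde U'\preceq(t+\gamma^{-2})I.
\]
In particular $\|\tilde U\|^2=O(\gamma)$. Also $t=\tau\gamma+\sqrt\gamma(\theta+1/\theta+o(1))$. Multiply by $P$ on both sides, and use \eqref{couple}, $\|\Delta-P\Delta P\|\to0$ and $\sqrt\gamma\,Y=UU'-\tau\gamma P$.
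\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{free} gives $\La_1\ge2-o_P(1)$. Lemmas \ref{free} and \ref{common} give $\lmax(Y)\to2$, while Lemma \ref{rare} and \eqref{diag} give $\|X-\diag X-Y\|\to0$. This proves the last two assertions.

Condition on the rare markers. As $\E A_i^2\to0$, we may treat $A=A^+-A^-$ as deterministic, with $\sum_i|A_i|=o(M)$. Put $n_A(x)=\#\{i:A_i>x\}$, fix $1<x_1<x<x_2$, and let $z=\Theta(x)$. By Lemma \ref{rare} and \eqref{diag}, it suffices to show, for all such choices, that w.h.p.\ $A+Y$ has between $(1-\delta)n_A(x_2)$ and $n_A(x_1)$ eigenvalues above $z$.

For the upper bound, $A$ is dominated by $\Delta=\min(A^+,x_1)$ plus a matrix of rank $n_A(x_1)$. Apply Lemma \ref{common} and interlacing.

For the lower bound, let $\mathcal I=\{i:A_i>x_2\}$, which we may assume nonempty, and let $\Pi$ be its coordinate projection. On the permutation-invariant event $\lmax(Y)\le(2+z)/2$, put
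\[
G=(z-Y)^{-1},\qquad G^-=(z-Y+A^-)^{-1},
\]
and set both to zero otherwise. They are bounded, and $G-GA^-G\preceq G^-\preceq G$.

Lemma \ref{common} gives $x_1\Pi+Y\prec zI$ w.h.p., so $\Pi G\Pi\preceq I/x_1$. As $x_1<x$ is arbitrary, all eigenvalues of the submatrix $G^-_{\mathcal{II}}$ are at most $1/x+o_P(1)$.

On the other hand, exchangeability and Lemma \ref{free} give $\E G_{ii}\to g_{\mathrm{sc}_1}(z)=1/x$ and $\E G_{il}^2\le C/M$ for $i\ne l$. For $i\in\mathcal I$ we have $A_i^-=0$, so
\[
\E G^-_{ii}\ge\E G_{ii}-C\Tr A^-/M=1/x-o(1).
\]
The expected average of the eigenvalues of $G^-_{\mathcal{II}}$ thus matches their upper bound. Hence all but a proportion $o_P(1)$ of them exceed $1/x_2$.

By Sylvester's law of inertia, the number exceeding $1/x_2$ equals the number of eigenvalues of $Y-A^-+x_2\Pi$ above $z$. That matrix is dominated by $A+Y$.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
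We first show that, for $x>0$,
\begin{equation}\label{LD}
\frac{\log\Pr(A_1>x)}{\log M}\to-J(x).
\end{equation}
For a rare marker with count $k$, the variable $\xi=a_{1j}^2$ equals $1/s_j$ with probability $(1+O(L/M))k/M$. It equals $4/s_j$ with probability at most $(k/M)^2$, and is zero otherwise. Using $t^2e^{-|t|}\le2\phi(t)\le t^2e^{|t|}$, we obtain
\[
\log\E e^{t(\xi-\E\xi)}=(1+o(1))\frac kM\,\phi(t/k)
\]
uniformly for $|t|/k\le C\log\log M$. Take $t=w\lambda$ and sum using \eqref{neutral}:
\begin{equation}\label{mgf}
\frac{\log\E e^{\lambda A_1\log M}}{\log M}=(1+o(1))\,w^{-2}\sum_{\kappa\le k\le L}\phi(w\lambda/k).
\end{equation}

In case (i), the right side converges for every real $\lambda$ to the smooth function $w_0^{-2}\sum_{k\ge\kappa}\phi(w_0\lambda/k)$, or to $V_\kappa\lambda^2/2$ if $w_0=0$. The G\"artner--Ellis theorem gives \eqref{LD}.

In case (ii), take $0<\lambda<b$. Then $w\lambda/\kappa\le(\lambda/b+o(1))\log w$, and $w\le\log M$, so \eqref{mgf} applies. Its right side is at most $Cw^{\lambda/b+o(1)}/\kappa$, which tends to zero. Markov's inequality gives the upper bound in \eqref{LD}.

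For the lower bound, let $b<\infty$ and fix $\delta>0$. Put $k_0=\lceil(b+\delta)w/\log w\rceil\ge\kappa$, and consider the markers with counts in $[k_0,(1+\delta)k_0]$. The number $S$ of them carried by individual $1$ is a sum of independent Bernoulli variables with parameters at most $L/M$. Its mean is $m_0\sim\delta k_0\sqrt\gamma/w$. For $m=\lceil(x+2\delta)(1+\delta)k_0\sqrt\gamma\rceil$,
\[
\Pr(S=m)\ge e^{-2m_0}\frac{(m_0-mL/M)^m}{m!}=e^{-(1+o(1))m\log w},
\]
and $m\log w\sim(x+2\delta)(1+\delta)(b+\delta)\log M$. These markers contribute $o(\sqrt\gamma)$ to $\E D_{11}$, so when $S=m$ they contribute at least $x+2\delta-o(1)$ to $A_1$. The other markers independently contribute at least $-\delta/2$ w.h.p., by Chebyshev's inequality. Letting $\delta\downarrow0$ completes \eqref{LD}.

The indicators of a uniform random subset of fixed size are negatively associated. This property is preserved by independent unions and by increasing functions of disjoint sets of variables \cite{JP}. Hence the $A_i$ are negatively associated, and
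\begin{equation}\label{NA}
\Var n_A(x)\le\E n_A(x).
\end{equation}
By \eqref{LD}, $n_A(x)=M^{1-J(x)+o_P(1)}$ for $0<x<x_*$, and $n_A(x)=0$ w.h.p.\ for $x>x_*$.

If $x_*=\infty$, then \eqref{diag} gives $\La_1\ge\max_iX_{ii}\to\infty$. Otherwise $\max_iX_{ii}=O_P(1)$, and $\rho\to0$ by \eqref{neutral}. Theorem \ref{T2}, \eqref{diag} and the continuity of $J$ finish the proof.\qed

\begin{remark}
The neutral spectrum is critical among power laws. Fix $\kappa$, and let $N_k$ be proportional to $k^{-\alpha}$ for $\kappa\le k\le M$. If $\alpha<1$, then $\rho\le M^{-\varepsilon}$ for some $\varepsilon>0$. Bennett's inequality gives $\max_iA_i\le o_P(1)$, so $\La_1\to2$ by Theorem \ref{T2}. The simulations in \cite[Section 3.1]{BBS} use the exponent $1/2$. If $\alpha>1$, then $\Var A_1$ is bounded away from zero. The central limit theorem, \eqref{NA} and \eqref{diag} then give $\La_1\to\infty$.
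\end{remark}

\section{Conclusion}

Normalizing by sample allele frequencies makes a single neutral population look structured in two ways. It moves the edge of the bulk by about $(V_\kappa/\log M)^2$, which carries on the order of $M/\log^3M$ eigenvalues past the Tracy--Widom cutoff. It also produces separated eigenvalues from individuals who happen to carry many rare variants. When $N\gg M\log^2M$, the second effect is removed by discarding singletons and doubletons. The first survives every fixed allele count filter. Both add support to the recommendation of \cite{BBS} to analyze genotypes without this normalization.

\end{document}
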